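# The Price of Exact Orthogonality: Optimal Restoration Counts for Orthogonal Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal finetuning becomes cheaper when forward passes use the tangent map $R(I+S)$, with $S$ skew-symmetric, and orthogonality is restored only occasionally. We determine how many restorations this requires. For a smooth nonconvex loss, the optimal dimension-free number of restorations for reaching a Riemannian gradient of norm $\varepsilon$ is $\Theta(\varepsilon^{-3/2})$. This is below the $O(\varepsilon^{-2})$ retractions of Riemannian gradient methods. One drift-triggered algorithm attains it together with the optimal number $\Theta(\varepsilon^{-4})$ of stochastic gradients, so a run of $T$ steps restores $O(T^{3/8})$ times. The matching lower bound covers randomized methods, approximate restorations, and exact derivatives of every order. For any polynomial map whose orthogonality defect has order $m$, including every Cayley–Neumann truncation, the optimal count is $\Theta(\varepsilon^{-1-1/m})$. Beating it takes exponentially many queries in the dimension, and with unlimited queries the optimum is $\Theta(\varepsilon^{-1-1/(2m-1)})$. We also show that the existing drift trigger, run with gradient descent, either stalls on a quadratic loss or needs $\Omega(\varepsilon^{-2})$ restorations. Our algorithm avoids this by forming its update from a vector that backpropagation already computes.

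## 1 Introduction

Orthogonal finetuning (OFT) multiplies a pretrained weight by a trainable orthogonal matrix (Qiu et al., 2023). Its implementations usually rebuild this matrix in each step, exactly or through a truncated series (Qiu et al., 2025b). Zhao et al. (2026) recently showed that much of this work can be skipped in practice. Their method, RTOFT, trains the affine map $R(I+S)$ and absorbs the polar factor of $I+S$ into $R$ once the drift $\|S\|_2$ reaches a tolerance $\tau$. This operation is called a *restoration*.

Their analysis bounds the orthogonality defect of each forward pass, compares schedules along a fixed sequence of updates, and tracks a single cycle. It does not say whether training converges, or how many restorations convergence costs. In Riemannian optimization, the corresponding cost is the number of retractions. Under a Lipschitz gradient, the best bound we know for reaching gradient norm $\varepsilon$ is $O(\varepsilon^{-2})$, one retraction per step of gradient descent (Boumal et al., 2019). We therefore ask *how rarely orthogonality can be restored without giving up convergence*.

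We answer this question up to constant factors. Let $L$ bound the smoothness of the loss and let $\Delta$ bound its initial gap. Suppose that forward passes use a polynomial in $S$ with defect of order $\|S\|_2^m$, so that $m=2$ for the tangent map. The optimal number of restorations is

$$
\Theta\left(\frac{\Delta}{\varepsilon\,\min\{\tau,\ (\varepsilon/L)^{1/m}\}}\right).
$$

Our results are the following.

- **Stalling of the plain update.** With gradient descent, RTOFT can stall at a gradient of order $L\tau$ without ever triggering a restoration. A tolerance small enough to prevent this forces $\Omega(\varepsilon^{-2})$ restorations (Proposition 1 and Corollary 4).

- **An algorithm that is optimal in both costs.** Updating $S$ along the relative gradient attains the count above. Its number of stochastic gradients is also optimal, even among methods that restore after every step (Theorem 2).

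- **A matching lower bound.** No choice of optimizer, schedule, or restoration rule improves the count with a dimension-free number of queries (Theorem 2). The proof constructs a loss that conceals its next descent direction whenever the current cycle has stretched a hidden row.

- **Stronger oracles.** We find the optimal count when queries are unlimited (Theorem 3), and when the loss is smoother and higher derivatives are available (Theorem 5).

| Forward map | $m$ | Restorations | In a run of $T$ noisy steps | With unlimited exact queries |
|---|---|---|---|---|
| Tangent map $I+S$ | 2 | $\varepsilon^{-3/2}$ | $T^{3/8}$ | $\varepsilon^{-4/3}$ |
| OFTv2, default truncation $k=5$ | 4 | $\varepsilon^{-5/4}$ | $T^{5/16}$ | $\varepsilon^{-8/7}$ |
| OFTv2, truncation $k=3$ | 6 | $\varepsilon^{-7/6}$ | $T^{7/24}$ | $\varepsilon^{-12/11}$ |

*Table 1: Optimal numbers of restorations, up to constants, for fixed $L$, $\Delta$, $\tau$, and noise level. Here $T=\Theta(\varepsilon^{-4})$.*

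## 2 Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $|\cdot|$ for the Euclidean norm. The orthogonal matrices, rotations, and skew-symmetric matrices of size $d$ form $\mathcal O(d)$, $\mathcal{SO}(d)$, and $\mathrm{Skew}(d)$. Let $\mathrm{skew}(A)=(A-A^\top)/2$.

**Losses.** Let $\mathcal D=\{X\in\mathbb R^{d\times d}:\|X\|_2\le2\}$. The class $\mathcal F(L,\Delta)$ consists of the differentiable losses $F$ such that, for all $X,Y\in\mathcal D$,

$$
\|\nabla F(X)-\nabla F(Y)\|_F\le L\|X-Y\|_F,\qquad \|\nabla F(X)\|_2\le L,\qquad F(I)-\min_{\mathcal{SO}(d)}F\le\Delta .
$$

The Riemannian gradient at $U\in\mathcal O(d)$ is $\mathrm{grad}\,F(U)=\mathrm{skew}(U^\top\nabla F(U))$. A *query* at $X$ returns a matrix $G$, drawn with fresh randomness, with $\mathbb EG=\nabla F(X)$ and $\mathbb E\|G-\nabla F(X)\|_F^2\le\sigma^2$.

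**Charts.** A *chart* is a real polynomial $\psi$ with $\psi(0)=\psi'(0)=1$. The polynomial $q(\theta)=|\psi(i\theta)|^2-1$ is even and nonzero. Its order of vanishing at $0$ is the *defect order* $m\ge2$. Thus the defect $\|\psi(S)^\top\psi(S)-I\|_2$ is of order $\|S\|_2^m$ for small $S\in\mathrm{Skew}(d)$. We fix $\tau_\psi\in(0,1]$ such that

$$
q(\theta)\ne0,\qquad|\psi(i\theta)|^2\le2,\qquad|\psi(i\theta)-1|\le2|\theta|\qquad\text{for }0<|\theta|\le\tau_\psi .
$$

The tangent chart $\psi(z)=1+z$ has $m=2$, and we take $\tau_\psi=1$ for it. The truncations of OFTv2 are charts in the variable $S=2Q$, where $Q$ is their Cayley parameter. Their defect orders in Table 1 were computed by Zhao et al. (2026).

Let $\varphi(i\theta)=\psi(i\theta)/|\psi(i\theta)|$, with value $1$ where $\psi(i\theta)=0$. Applying $\varphi$ to the eigenvalues of $S$ gives a rotation $\varphi(S)$, which is a polar factor of $\psi(S)$.

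**Methods.** Fix a chart $\psi$ and a tolerance $\tau\le\tau_\psi$. A *method* works in cycles. In cycle $k$ it holds a *base* $A_k$ and makes finitely many queries at points

$$
X=A_k\,\psi(S),\qquad S\in\mathrm{Skew}(d),\quad\|S\|_2\le\tau,\qquad\text{where }\|A_k^\top A_k-I\|_F\le1 .
$$

These points lie in $\mathcal D$. Each cycle ends with a restoration, in which the method either picks a new base or returns a matrix $\widehat R\in\mathcal O(d)$. All choices may be arbitrary measurable functions of the history and a random seed. The method is *$\varepsilon$-accurate* if $\mathbb E\|\mathrm{grad}\,F(\widehat R)\|_F\le\varepsilon$ for every loss in the class and every admissible oracle.

A base need not be exactly orthogonal or close to the previous base. Hence the model contains every algorithm whose queries satisfy $\|X^\top X-I\|_F\le1$, with each move that is not an update of $S$ counted as a restoration. Retractions, Newton–Schulz iterations, and landing steps are such moves.

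Throughout, $c$ and $C$ denote positive constants that depend only on $\psi$ and may change from line to line.

## 3 Stalling of the Plain Tangent Update

With gradient descent, RTOFT updates

$$
S\leftarrow S-\eta\,\mathrm{skew}\bigl(R^\top\nabla F(R(I+S))\bigr)\tag{1}
$$

and restores when $\|S\|_2\ge\tau$. This update descends on the restriction of $F$ to an affine space. That restriction can have a minimum where the loss on the group still has a slope.

**Proposition 1 (Stalling).** *Let $d\ge2$, $\varepsilon\le\min\{L/8,\Delta/2\}$, and $\tau>4\varepsilon/L$. With $\Omega=e_2e_1^\top-e_1e_2^\top$, the loss*

$$
F(X)=\tfrac L8\|X\|_F^2-\varepsilon\langle\Omega,X\rangle
$$

*belongs to $\mathcal F(L,\Delta)$. Started at $R=I$ and $S=0$ with any step sizes in $(0,4/L]$, update (1) never triggers a restoration. After any number of steps, the returned rotation has Riemannian gradient norm larger than $\varepsilon$.*

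The first term of this loss is constant on the group. On the tangent space it acts as a spring that holds $S$ below the tolerance. Proposition 1 shows that a defect of order $\tau^2$ can come with a gradient error of order $\tau$.

## 4 Relative-Gradient Updates with Drift-Triggered Restoration

### 4.1 Relative-Gradient Update

At the query point $X=R\psi(S)$, we replace (1) by

$$
S\leftarrow S-\eta\,\mathrm{skew}(X^\top G).\tag{2}
$$

The direction is the relative gradient of Cardoso and Laheld (1996), which landing methods also use (Ablin and Peyré, 2022). Here it is added to $S$ while $R$ stays fixed. Its mean differs from the Riemannian gradient at the rotation $R\varphi(S)$ by $O(L\|S\|_F^m)$, although this rotation is not formed between restorations.

The product $X^\top G$ comes from ordinary backpropagation. Suppose that $R$ is merged into the weight and the adapter computes $z=\psi(S)x$. The backward pass receives the gradient $\bar z$ and passes on $\bar x=\psi(S)^\top\bar z$. Update (1) accumulates $\mathrm{skew}(\bar zx^\top)$ over the batch, and update (2) accumulates $\mathrm{skew}(\bar xx^\top)$.

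### 4.2 Drift-Triggered Restoration

When $\|S\|_F$ reaches a threshold $\hat\tau\le\tau$, we set $R\leftarrow R\varphi(S)$ and $S\leftarrow0$. This is the trigger of Zhao et al. (2026), read in the Frobenius norm. The reading needs no factorization, and their bound on the defect of each forward pass still holds. We choose $\hat\tau$ proportional to

$$
\rho=\min\{\tau,\ (\varepsilon/L)^{1/m}\},
$$

which keeps the bias of (2) below $\varepsilon/6$. Algorithm 1 in Appendix A gives the full procedure.

## 5 Bounds on the Number of Restorations

In this section we assume that

$$
0<\varepsilon\le c\min\{L,\Delta\},\qquad \varepsilon/L\le\tau\le\tau_\psi ,
$$

and we define

$$
K^*=\frac{\Delta}{\varepsilon\rho},\qquad T^*=\frac{\Delta L(\varepsilon^2+\sigma^2)}{\varepsilon^4}.
$$

Appendix A contains the proofs.

**Theorem 2 (Optimal numbers of restorations and queries).**

1. *In every dimension, Algorithm 1 is $\varepsilon$-accurate. It makes at most $CT^*$ queries and, in expectation, at most $CK^*$ restorations.*
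2. *Let $N\ge1$ and $d\ge C(L/\varepsilon)^2\bigl((K^*)^3+\log N\bigr)$. Every $\varepsilon$-accurate method with at most $N$ queries makes at least $cK^*$ restorations in expectation on some $C^\infty$ loss in $\mathcal F(L,\Delta)$. This holds even if each query returns the exact value and all derivatives of the loss.*
3. *Let $d\ge C(L/\varepsilon)^2(T^*)^3$. No method with at most $cT^*$ queries is $\varepsilon$-accurate, however often it restores.*

Theorem 2 shows that the two costs do not trade off against each other. For the tangent chart with noisy gradients, a run of $T$ steps attains the optimal rate $T^{-1/4}$ with a threshold of order $T^{-1/8}$ and $O(T^{3/8})$ restorations.

The theorem also applies to block-diagonal adapters, and hence to many adapted matrices restored together. The proof of part 1 is unchanged when $\mathrm{skew}$ is replaced by the projection onto block-diagonal skew-symmetric matrices. Parts 2 and 3 hold as soon as one block is large enough.

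The loss behind part 2 is a chain of about $K^*$ hidden rows. Moving one row by a distance of order $\rho$ lowers the loss by about $\varepsilon\rho$ and reveals the next row. Within a cycle, such a move either exceeds the tolerance or changes the squared length of the row by order $\rho^m=\varepsilon/L$. That change leaves an $L$-smooth loss enough room to erase a gradient of size $\varepsilon$. The next row therefore stays hidden until a restoration. Since the group is compact, the construction must also keep every saddle point and maximum out of reach.

By part 2, a method that beats $K^*$ needs exponentially many queries as $d$ grows. The next theorem determines what such a method can gain.

**Theorem 3 (Unlimited queries).** *Suppose that queries return exact values and gradients, and that their number is unrestricted. Let*

$$
\rho_\infty=\min\{\tau,(\varepsilon/L)^{1/(2m-1)}\},\qquad K_\infty=\frac{\Delta}{\varepsilon\rho_\infty}.
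$$

*In every dimension, some deterministic $\varepsilon$-accurate method makes at most $CK_\infty$ restorations. If $d\ge C(L/\varepsilon)^2K_\infty^3$, every $\varepsilon$-accurate method makes at least $cK_\infty$ restorations in expectation on some loss in $\mathcal F(L,\Delta)$.*

Thus an exhaustive search of each tangent space lowers the exponent only from $3/2$ to $4/3$. Together with Proposition 1, the lower bound also limits the plain update.

**Corollary 4 (Cost of the plain update).** *In sufficiently large dimension, RTOFT with update (1), step sizes in $(0,4/L]$, and any fixed tolerance is either not $\varepsilon$-accurate or makes at least $c\Delta L/\varepsilon^2$ restorations on some loss in $\mathcal F(L,\Delta)$.*

Finally, we consider smoother losses.

**Theorem 5 (Higher-order smoothness).** *Fix an integer $p\ge1$, let the constants also depend on $p$, and let $\tau\ge(\varepsilon/L)^{1/p}$. Restrict $\mathcal F(L,\Delta)$ to $C^{p+1}$ losses whose derivatives of orders $2,\dots,p+1$ have norm at most $L$ on $\mathcal D$, as multilinear forms in the Frobenius norm. Suppose that queries return the exact derivatives up to order $p$. Redefine $K^*$ by using*

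$$
\rho_p=\min\{\tau,(\varepsilon/L)^{1/(mp)}\}
$$

*in place of $\rho$. Then some $\varepsilon$-accurate method makes at most $C\Delta L/\varepsilon^2$ queries and $CK^*$ restorations, and part 2 of Theorem 2 holds for the restricted class.*

In particular, $\Omega(\Delta/(\varepsilon\tau))$ restorations are necessary at every fixed order of smoothness. The upper bounds in Theorems 3 and 5 measure information only, since their methods compute rotations internally. Algorithm 1 computes a rotation only when it restores.

## 6 Related Work

Recentering a parameterization goes back at least to dynamic trivialization, which evaluates an exact map at every step (Lezcano-Casado, 2019). Qiu et al. (2025a) merge and reset an approximately orthogonal transform on a preset schedule. The drift trigger, and the defect orders of the OFTv2 maps, are due to Zhao et al. (2026).

Retractions have been counted as a separate cost by Jiang et al. (2017) and, for composite problems, by Zhang (2026), who obtains $O(\varepsilon^{-2})$. Riemannian cubic regularization takes $O(\varepsilon^{-3/2})$ iterations, but it needs Hessians and second-order smoothness (Agarwal et al., 2021). Theorem 2 needs neither. Landing methods avoid exact retractions by correcting the iterate in every step (Ablin and Peyré, 2022; Ablin et al., 2024; Zeng et al., 2026). Methods with one final projection consult the constraint throughout the run (Deng et al., 2026). Hamaguchi et al. (2026) prove that deterministic methods need $\Omega(\varepsilon^{-2})$ projections onto an unknown convex set. In our setting the feasible set is known, and the difficulty comes from observing the loss slightly away from it.

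Our descent argument follows Ghadimi and Lan (2013). Our lower bounds use the randomly rotated chains of Carmon et al. (2020a), including their idea of keeping a chain monotone in every coordinate. The randomly masked gradient in part 3 of Theorem 2 is adapted from Arjevani et al. (2023). Oracles that reveal a whole ball were studied for convex problems by Carmon et al. (2020b). The new ingredients here are a gate that responds to the stretch of a row and a gradient lower bound that holds on the orthogonal group.

## 7 Conclusion

The defect order of the forward map determines how often orthogonality has to be restored. For the tangent map the optimal count is $\Theta(\varepsilon^{-3/2})$, and a drift trigger attains it once the update uses the relative gradient. These are worst-case results, and we have not tested the update in finetuning experiments. Our lower bounds need large dimension, so the optimal count at a fixed block size remains open. So does the count for smoother losses when only gradients are available.

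## Appendix A. Algorithm and Proofs

**Algorithm 1** (step size $\eta$, threshold $\hat\tau$, horizon $T$).

1. Set $R=I$ and $S=0$. Draw $\hat t$ uniformly from $\{0,\dots,T-1\}$.
2. Repeat $\hat t$ times:
   - Query at $X=R\psi(S)$ to obtain $G$, and set $H=\mathrm{skew}(X^\top G)$.
   - Set $S\leftarrow S-\eta H$.
   - If $\|S\|_F\ge\hat\tau$, set $R\leftarrow R\varphi(S)$ and $S\leftarrow0$.
3. Return $R\varphi(S)$.

### A.1 Spectral Properties of Charts

**Lemma 6.** *There are $r_\psi\in(0,\tau_\psi]$ and $B\ge1$, depending only on $\psi$, with the following properties. For $S,E\in\mathrm{Skew}(d)$ with $\|S\|_F\le r_\psi$:*

*(a) $\|\psi(S)-\varphi(S)\|_F\le B\|S\|_F^m$.*

*(b) The matrix $J_SE:=\varphi(S)^\top D\varphi(S)[E]$ is skew-symmetric, and $\|J_SE-E\|_F\le\frac14\|E\|_F$.*

*(c) $\|\varphi(S+E)-\varphi(S)\|_F\le B\|E\|_F$ and $\|\varphi(S+E)-\varphi(S)-D\varphi(S)[E]\|_*\le B\|E\|_F^2$.*

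*Moreover, for $S\in\mathrm{Skew}(d)$ with $\|S\|_2\le\tau_\psi$:*

*(d) If $|v_0|^2\le2$ and $v=\psi(S)^\top v_0$, then $|v-v_0|\le3\|S\|_2$ and $|v-v_0|^m\le B\bigl||v|^2-|v_0|^2\bigr|$.*

*Proof.* Near zero, $\varphi$ agrees with the convergent series

$$
\psi(z)\bigl(\psi(z)\psi(-z)\bigr)^{-1/2}=1+z+\sum_{k\ge2}b_kz^k .
$$

Take $r_\psi$ smaller than a quarter of its radius of convergence.

For (a), apply $|\psi(i\theta)-\varphi(i\theta)|=\bigl||\psi(i\theta)|-1\bigr|\le C|\theta|^m$ to the eigenvalues of $S$.

For (b), differentiating $\varphi^\top\varphi=I$ gives skew-symmetry. The series gives $\|\varphi(S)-I\|_2\le C\|S\|_2$ and $\|D\varphi(S)[E]-E\|_*\le C\|S\|_F\|E\|_F$. The bound follows after decreasing $r_\psi$.

For (c), first let $\|E\|_F\le r_\psi$. The first derivative of $Z\mapsto Z^k$ along $E$ has Frobenius norm at most $k\|Z\|_2^{k-1}\|E\|_F$. By Hölder's inequality, the second has nuclear norm at most $k(k-1)\|Z\|_2^{k-2}\|E\|_F^2$. Summing the series and applying Taylor's formula gives both claims.

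Now let $\|E\|_F>r_\psi$. Since $|\varphi(i\theta)|=1$, the bounds $|\varphi(i\theta)-1|\le C|\theta|$ and $|\varphi(i\theta)-1-i\theta|\le C\theta^2$ hold for all real $\theta$. Hence every skew-symmetric $Z$ satisfies

$$
\|\varphi(Z)-I\|_F\le C\|Z\|_F,\qquad\|\varphi(Z)-I-Z\|_*\le C\|Z\|_F^2 .
$$

Apply these at $Z=S$ and $Z=S+E$. Both claims follow from $\|S\|_F\le\|E\|_F$ and the bound on $D\varphi(S)[E]-E$ above.

For (d), expand $v_0$ in an orthonormal eigenbasis of $S$, with eigenvalues $i\theta_j$ and squared coefficient moduli $\omega_j$. Then $\sum_j\omega_j\le2$, and

$$
|v-v_0|^2\le4\sum_j\omega_j\theta_j^2,\qquad|v|^2-|v_0|^2=\sum_j\omega_jq(\theta_j).
$$

The first relation gives the first claim. On $[-\tau_\psi,\tau_\psi]$, the polynomial $q$ does not change sign and $|q(\theta)|\ge c\theta^m$. Jensen's inequality gives the second claim. ∎

**Lemma 7.** *Let $F\in\mathcal F(L,\Delta)$, $R\in\mathcal{SO}(d)$, and $S\in\mathrm{Skew}(d)$ with $\|S\|_F\le r_\psi$. Put $X=R\psi(S)$, $U=R\varphi(S)$, $g=\mathrm{grad}\,F(U)$, and $L_1=2B^2L$. Then*

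$$
\|\mathrm{skew}(X^\top\nabla F(X))-g\|_F\le3BL\|S\|_F^m,\tag{3}
$$

*and for every $E\in\mathrm{Skew}(d)$,*

$$
F(R\varphi(S+E))\le F(U)+\langle g,J_SE\rangle+L_1\|E\|_F^2.\tag{4}
$$

*Proof.* We have

$$
X^\top\nabla F(X)-U^\top\nabla F(U)=X^\top(\nabla F(X)-\nabla F(U))+(X-U)^\top\nabla F(U).
$$

Its Frobenius norm is at most $3L\|X-U\|_F$, so Lemma 6(a) gives (3).

For $U'=R\varphi(S+E)$, smoothness on the convex set $\mathcal D$ gives

$$
F(U')\le F(U)+\langle\nabla F(U),U'-U\rangle+\tfrac L2\|U'-U\|_F^2 .
$$

By Lemma 6(c), the last term is at most $\frac12B^2L\|E\|_F^2$, and $U'-U$ differs from $UJ_SE$ by at most $B\|E\|_F^2$ in nuclear norm. Since $\|\nabla F(U)\|_2\le L$ and $J_SE$ is skew-symmetric, (4) follows. ∎

### A.2 Proof of Theorem 2, Part 1

Choose

$$
\hat\tau=\min\Bigl\{\tau,\ r_\psi,\ \Bigl(\frac{\varepsilon}{18BL}\Bigr)^{1/m}\Bigr\},\qquad
\eta=\frac{\varepsilon^2}{64L_1(\varepsilon^2+\sigma^2)},\qquad
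T=\Bigl\lceil\frac{8\Delta}{\eta\varepsilon^2}\Bigr\rceil .
$$

Then $\hat\tau\ge c\rho\ge c\varepsilon/L$, $\eta T\le9\Delta/\varepsilon^2$, and $T\le CT^*$. Every query has $\|S\|_F<\hat\tau$ and is therefore admissible. For the analysis, let the loop run for all $T$ steps.

**Accuracy.** Let $U_t=R\varphi(S)$ after $t$ steps and $g_t=\mathrm{grad}\,F(U_t)$. A restoration does not change $R\varphi(S)$. Write the next direction as $H_t=g_t+b_t+\zeta_t$, where $g_t+b_t$ is its mean given the past. By (3), $\|b_t\|_F\le\varepsilon/6$. Since $\|X\|_2\le2$, the conditional second moment of $\zeta_t$ is at most $4\sigma^2$.

Lemma 6(b) gives

$$
\langle g_t,J_S(g_t+b_t)\rangle\ge\tfrac34\|g_t\|_F^2-\tfrac54\|g_t\|_F\|b_t\|_F\ge\tfrac12\|g_t\|_F^2-\tfrac{25}{16}\|b_t\|_F^2 .
$$

Apply (4) with $E=-\eta H_t$, and use $L_1\eta\le1/64$ and $4L_1\eta\sigma^2\le\varepsilon^2/16$. Conditionally on the past,

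$$
\mathbb E_tF(U_{t+1})\le F(U_t)-\tfrac\eta4\|g_t\|_F^2+2\eta\|b_t\|_F^2+4L_1\eta^2\sigma^2\le F(U_t)-\tfrac\eta4\|g_t\|_F^2+\tfrac18\eta\varepsilon^2 .
$$

Summing over $t$ yields

$$
\frac1T\sum_{t<T}\mathbb E\|g_t\|_F^2\le\frac{4\Delta}{\eta T}+\frac{\varepsilon^2}2\le\varepsilon^2.\tag{5}
$$

The output is $U_{\hat t}$, so the method is $\varepsilon$-accurate.

**Restorations.** Let $\mathcal C$ be the set of steps of a cycle that ends with a triggered restoration. Then $\eta\|\sum_{t\in\mathcal C}H_t\|_F\ge\hat\tau$. Either the means or the noise contribute at least $\hat\tau/2$, so

$$
1\le\frac{2\eta}{\hat\tau}\sum_{t\in\mathcal C}\|g_t+b_t\|_F+\frac{4\eta^2}{\hat\tau^2}\Bigl\|\sum_{t\in\mathcal C}\zeta_t\Bigr\|_F^2.\tag{6}
$$

Let $M_t$ be the sum of the noise terms that precede $\zeta_t$ in its cycle. Summing over all cycles, including an unfinished last one,

$$
\sum_{\mathcal C}\Bigl\|\sum_{t\in\mathcal C}\zeta_t\Bigr\|_F^2=\sum_{t<T}\bigl(\|\zeta_t\|_F^2+2\langle M_t,\zeta_t\rangle\bigr).
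$$

Since $M_t$ is determined by the past, the expectation is at most $4\sigma^2T$. By (5), $\sum_{t<T}\mathbb E\|g_t+b_t\|_F\le7\varepsilon T/6$. Summing (6) therefore bounds the expected number of triggered restorations by

$$
\frac{7\eta T\varepsilon}{3\hat\tau}+\frac{16\eta^2T\sigma^2}{\hat\tau^2}\le\frac{21\Delta}{\varepsilon\hat\tau}+\frac{9\Delta}{4L_1\hat\tau^2}\le CK^*.
$$

The last inequality uses $\hat\tau\ge c\rho$ and $L\hat\tau\ge c\varepsilon$. The final restoration adds one, and $K^*\ge1$. ∎

### A.3 A Loss That Detects Stretch

Fix an even $C^\infty$ function $\kappa:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Define the ramp

$$
h_\ell(y)=\int_0^y\kappa(x/\ell)\,dx .
$$

It satisfies $|h_\ell|\le2\ell$, and $h_\ell(y)=y$ for $|y|\le\ell$. Set

$$
C_0=1+8\|\kappa'\|_\infty,\qquad\Lambda=32C_0,\qquad r_0=\frac1{16C_0\Lambda}.
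$$

The loss depends on orthonormal vectors $u_1,\dots,u_n\in\mathbb R^d$ and on scales

$$
0<\delta\le\alpha\le2r,\qquad r\le r_0 .
$$

Let $P$ be the orthogonal projection onto $\mathrm{span}(e_1,\dots,e_n)$. For a matrix $X$, put

$$
v_i=X^\top u_i,\qquad w_i=Pv_i,\qquad y_i=\langle v_i,e_i\rangle ,
$$

$$
a_i=1-\kappa\Bigl(\frac{y_i}r\Bigr)\kappa\Bigl(\frac{|w_i|}{\Lambda r}\Bigr),\qquad
s_i=\mathrm{sign}(y_i)\Bigl(1-\kappa\Bigl(\frac{y_i}r\Bigr)\Bigr),\qquad
\chi_i=\kappa\Bigl(\frac{|v_i|^2-1}{\delta}\Bigr).
$$

The gate $a_i$ opens when row $i$ has moved far enough, and $\chi_i$ closes it when the row has the wrong length. The term $s_i$ keeps the chain monotone. Define $f_1=h_{2r}(y_1)$ and, for $1\le i<n$,

$$
f_{i+1}=h_{2r}(y_{i+1})-h_\alpha(y_{i+1})+\chi_i\bigl(a_i\,h_\alpha(y_{i+1})+2\alpha s_i\bigr).
$$

Finally, let

$$
F_k=-4\varepsilon\sum_{i\le k}f_i,\qquad F=F_n .
$$

These functions are $C^\infty$, and $F_k$ depends only on $u_1,\dots,u_k$.

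**Lemma 8 (Properties of the loss).**

*(a) $|F|\le48\varepsilon rn$.*

*(b) On $\mathcal D$, we have $\|\nabla f_i\|_F\le C\alpha/\delta$ and $\|\nabla F\|_2\le C\varepsilon\alpha/\delta^2$. For $k\ge2$, the $k$-th derivative of $F$ has norm $O_k(\varepsilon\alpha/\delta^k)$, uniformly in $n$ and $d$.*

*(c) The function $f_{i+1}$ vanishes in a neighborhood of $X$ if both of the following conditions hold at $X$:*

- *$|w_i|<r$ or $\bigl||v_i|^2-1\bigr|>2\delta$;*
- *$|y_{i+1}|<\alpha$ or $\alpha=2r$.*

*(d) If $X\in\mathcal O(d)$ and $|w_n|\le r$, then $\|\mathrm{grad}\,F(X)\|_F\ge2\varepsilon$.*

*Proof.* (a) We have $|h_{2r}-h_\alpha|\le4r$, so $|f_i|\le4r+4\alpha\le12r$.

(b) On $|v_i|\le2$, the $k$-th derivatives of $a_i$, $s_i$, and $\chi_i$ with respect to $v_i$ are $O_k(\delta^{-k})$. For $k\ge1$, those of $h_\alpha$ and $h_{2r}$ are $O_k(\alpha^{1-k})$. By the product rule, the $k$-th derivative of $f_{i+1}$ with respect to $(v_i,v_{i+1})$ is $O_k(\alpha/\delta^k)$, and the same holds for $f_1$. The case $k=1$ bounds $\nabla f_i$.

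Each $v_i$ occurs in at most two terms. For $k\ge2$ and any matrix $E$, we therefore have

$$
|D^kF(X)[E,\dots,E]|\le O_k(\varepsilon\alpha/\delta^k)\sum_i|E^\top u_i|^k\le O_k(\varepsilon\alpha/\delta^k)\,\|E\|_F^k .
$$

Polarization gives the bound on the multilinear norm.

The gradient of $\sum_jf_j$ with respect to $v_i$ has the form

$$
\beta_ie_i+\lambda_iw_i+\mu_iv_i.\tag{7}
$$

The three terms come from differentiating through $y_i$, $|w_i|$, and $|v_i|^2$. In particular,

$$
\beta_i=\Bigl[h_{2r}'(y_i)-(1-\chi_{i-1}a_{i-1})h_\alpha'(y_i)\Bigr]
+\frac{\chi_i}r\Bigl[2\alpha\bigl|\kappa'(\tfrac{y_i}r)\bigr|-\kappa'(\tfrac{y_i}r)\,\kappa(\tfrac{|w_i|}{\Lambda r})\,h_\alpha(y_{i+1})\Bigr],\tag{8}
$$

where $\chi_0a_0:=1$ and the second term is absent for $i=n$. The first term lies in $[0,1]$. The second lies in $[0,8\|\kappa'\|_\infty]$, because $|h_\alpha|\le2\alpha\le4r$.

The coefficient $\lambda_i$ vanishes unless $|w_i|\ge\Lambda r$, so $|\lambda_i|\le2\alpha\|\kappa'\|_\infty/(\Lambda r)^2$. Also $|\mu_i|\le8\alpha\|\kappa'\|_\infty/\delta$. Thus

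$$
|\beta_i|\le C_0,\qquad|\lambda_i|\le\frac{C_0}{\Lambda^2r},\qquad|\mu_i|\le\frac{C_0\alpha}\delta.\tag{9}
$$

By (7),

$$
\nabla F=-4\varepsilon\Bigl(\sum_i\beta_iu_ie_i^\top+\sum_i\lambda_iu_iu_i^\top XP+\sum_i\mu_iu_iu_i^\top X\Bigr).
$$

Orthonormality bounds its spectral norm by $4\varepsilon(\max|\beta_i|+2\max|\lambda_i|+2\max|\mu_i|)\le C\varepsilon\alpha/\delta^2$.

(c) The first condition makes $a_i=s_i=0$ or $\chi_i=0$ near $X$. The second makes $h_{2r}(y_{i+1})=h_\alpha(y_{i+1})$ near $X$.

(d) The vectors $v_i$ are now orthonormal, so $\chi_i=1$ and $\mu_i=0$. Let $t$ be the smallest index with $|y_t|\le2r$ and $|w_t|\le2\Lambda r$. It exists because $n$ qualifies. If $t>1$, minimality gives $a_{t-1}=1$. In either case, (8) gives $\beta_t\ge1$.

Let $Z=e_tv_t^\top-v_te_t^\top$, and move along $X\exp(-xZ)$ with $x\in\mathbb R$. At $x=0$, the velocity of $v_i$ is

$$
Zv_i=\mathbf 1_{i=t}\,e_t-\langle e_t,v_i\rangle v_t .
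$$

By (7), the derivative of $\sum_jf_j$ along this curve is

$$
\beta_t+\lambda_ty_t-\sum_i\langle e_t,v_i\rangle\bigl(\beta_i\langle e_i,w_t\rangle+\lambda_i\langle v_i,w_t\rangle\bigr).
$$

Bessel's inequality gives $\sum_i\langle e_t,v_i\rangle^2\le1$. It also bounds both $\sum_i\langle e_i,w_t\rangle^2$ and $\sum_i\langle v_i,w_t\rangle^2$ by $|w_t|^2$. By Cauchy–Schwarz and (9), the derivative is at least

$$
1-|w_t|\Bigl(C_0+\frac{2C_0}{\Lambda^2r}\Bigr)\ge1-2C_0\Lambda r-\frac{4C_0}\Lambda\ge\frac34 .
$$

Hence $|\langle\mathrm{grad}\,F(X),Z\rangle|\ge3\varepsilon$. Since $\|Z\|_F\le\sqrt2$, the claim follows. ∎

In all applications we take

$$
n=\Bigl\lfloor\frac\Delta{96\varepsilon r}\Bigr\rfloor\ge\frac\Delta{192\varepsilon r}.\tag{10}
$$

By Lemma 8(a) and (b), $F\in\mathcal F(L,\Delta)$ whenever $\delta^2/\alpha$ is a sufficiently large multiple of $\varepsilon/L$.

### A.4 One Hidden Row per Cycle

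We use two facts about a uniformly random unit vector $u$ in a subspace of dimension $D$. For a fixed matrix $M$, a fixed nonzero vector $a$, and $x>0$,

$$
\mathbb E|Mu|^2\le\|M\|_F^2/D,\qquad\Pr\bigl(|\langle a,u\rangle|\ge x|a|\bigr)\le2e^{-Dx^2/2}.\tag{11}
$$

The first follows from symmetry. The second is the spherical cap bound (Ball, 1997, Lemma 2.2).

**Lemma 9.** *Suppose that the losses of Section A.3 belong to the class under consideration, that $\delta\le r/2$, and that*

$$
r\ge6\tau\qquad\text{or}\qquad(r/2)^m>3B\delta.\tag{12}
$$

*Let $d\ge C\delta^{-2}(n^3+\log N)$, and let queries return the exact value and all derivatives. Then every $\varepsilon$-accurate method with at most $N$ queries makes at least $3n/8$ restorations in expectation on one of these losses. If $\alpha=2r$, the same holds for $d\ge C\delta^{-2}n^3$ with no limit on queries.*

*Proof.* Draw $(u_1,\dots,u_n)$ uniformly among orthonormal tuples. If the method returns at its $K$-th restoration, regard the output as the base $A_{K+1}$.

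**A simulated run.** Run the method with the same seed, but answer the queries of cycle $k$ using $F_k$. Stop when it returns, chooses $A_n$, or attempts more than $N$ queries. In this run, $A_k$ is a function of the seed and $u_1,\dots,u_{k-1}$. The queries of cycle $k$ are functions of the seed and $u_1,\dots,u_k$.

Let $\mathcal E$ be the event that the simulated run satisfies the following two conditions.

- For each base $A_k$ and each $i\ge k$, we have $|PA_k^\top u_i|<\delta$ and $\bigl||A_k^\top u_i|^2-1\bigr|<\delta$.
- For each query $X$ of cycle $k$ and each $i>k$, we have $|u_i^\top Xe_i|<\delta$.

If $\alpha=2r$, we omit the second condition and the limit $N$.

In each condition, $u_i$ is conditionally uniform in a subspace of dimension at least $d/2$. Moreover,

$$
\|PA_k^\top\|_F^2\le2n,\qquad\|A_kA_k^\top-I\|_F\le1,\qquad|Xe_i|\le2,
$$

and $\bigl||A_k^\top u_i|^2-1\bigr|\le|(A_kA_k^\top-I)u_i|$. By (11), Markov's inequality, and a union bound,

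$$
\Pr(\mathcal E^c)\le\frac{6n^3}{d\delta^2}+2nNe^{-d\delta^2/16}\le\frac18 .
$$

The second term is absent when $\alpha=2r$.

**The simulation is correct on $\mathcal E$.** Let $X=A_k\psi(S)$ be a query of cycle $k$, and let $k\le i<n$. Put $v_0=A_k^\top u_i$, so that $v_i=\psi(S)^\top v_0$ and $|v_0|^2\le2$.

Suppose that $|w_i|\ge r$. Then $|v_i-v_0|>r-\delta\ge r/2$. By Lemma 6(d), this is impossible if $r\ge6\tau$. Otherwise, Lemma 6(d) and (12) give $\bigl||v_i|^2-|v_0|^2\bigr|>3\delta$, and hence $\bigl||v_i|^2-1\bigr|>2\delta$.

The first condition of Lemma 8(c) therefore always holds. The second holds because $|y_{i+1}|<\delta\le\alpha$ or $\alpha=2r$. Thus $F=F_k$ near $X$. By induction over the queries, on $\mathcal E$ the true and simulated runs agree until the method returns or chooses $A_n$.

**Conclusion.** On $\mathcal E$, a true run with $K<n$ restorations has $|P\widehat R^\top u_n|<\delta$. Lemma 8(d) then gives $\|\mathrm{grad}\,F(\widehat R)\|_F\ge2\varepsilon$. By accuracy and Markov's inequality, this has probability at most $1/2$. Therefore $\Pr(K\ge n)\ge3/8$, and some fixed tuple gives $\mathbb EK\ge3n/8$. ∎

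In the proofs below, we first choose $C_1$ large, then $C_2$ large, and finally the constant in $\varepsilon\le c\min\{L,\Delta\}$ small. The last choice ensures $r\le r_0$ and (10).

### A.5 Proof of Theorem 2, Part 2

Take

$$
\alpha=\delta=C_1\varepsilon/L,\qquad r=C_2\rho .
$$

Then $F\in\mathcal F(L,\Delta)$. Since $\rho\ge\varepsilon/L$, we have $\delta\le r/2$. If $\rho=\tau$, the first alternative of (12) holds. Otherwise $r^m=C_2^m\varepsilon/L$, and the second holds. By (10), $cK^*\le n\le K^*$, so Lemma 9 gives the claim. ∎

### A.6 Proof of Theorem 2, Part 3

Take $\alpha=\delta=C_1\varepsilon/L$ and $r=2\delta$. Then $F\in\mathcal F(L,\Delta)$ and $n=\Theta(\Delta L/\varepsilon^2)$.

Let $j(X)$ be the largest index $i$ with $|w_i|\ge\delta$, or $0$ if there is none. Put $f_{n+1}=0$. By Lemma 8(c), every $f_i$ with $i\ge j(X)+2$ vanishes near $X$. Hence the oracle

$$
G=\nabla F_j(X)-4\varepsilon\,\frac\xi\pi\,\nabla f_{j+1}(X),\qquad j=j(X),\quad\xi\sim\mathrm{Bernoulli}(\pi),
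$$

is unbiased for every $\pi\in(0,1]$. By Lemma 8(b), its variance is at most $C_3\varepsilon^2(1-\pi)/\pi$ for a constant $C_3$. It is therefore admissible for $\pi=C_3\varepsilon^2/(C_3\varepsilon^2+\sigma^2)$.

Consider a method with at most $N\le n/(8\pi)$ queries, and draw the $u_i$ as before. Let $k_t$ be the number of ones among $\xi_1,\dots,\xi_{t-1}$, capped at $n$. In a simulated run, answer query $t$ by the same formula, but search only the indices $i\le k_t$ when computing $j$.

Given the seed and the coins, this answer uses only the query and $u_1,\dots,u_{k_{t+1}}$. By induction, the $t$-th point $X_t$ chosen by the method, whether a query or the output, depends only on $u_1,\dots,u_{k_t}$. Since $\|PX_t^\top\|_F^2\le4n$, (11) gives

$$
\Pr\bigl(|PX_t^\top u_i|\ge\delta\text{ for some }t\text{ and some }i>k_t\bigr)\le\frac{8n^2(N+1)}{d\delta^2}\le\frac18 .
$$

Here we used $n,N\le CT^*$ and the assumption on $d$. Outside this event, the true and simulated runs agree.

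By Markov's inequality, $\Pr(k_{N+1}=n)\le\pi N/n\le1/8$. With probability at least $3/4$, the output therefore has $|w_n|<\delta$. Lemma 8(d) then bounds the expected gradient norm below by $3\varepsilon/2$, so the method is not $\varepsilon$-accurate. Since $n/(8\pi)\ge cT^*$, the claim follows. ∎

### A.7 Proof of Theorem 3

**Lower bound.** Take

$$
r=C_2\rho_\infty,\qquad\alpha=2r,\qquad\delta=(C_1\varepsilon r/L)^{1/2}.
$$

Then $\delta^2/\alpha=C_1\varepsilon/(2L)$, so $F\in\mathcal F(L,\Delta)$. Since $\rho_\infty\ge\varepsilon/L$, we have $\delta\le r/2$.

If $\rho_\infty=\tau$, the first alternative of (12) holds. The second is equivalent to $r^{2m-1}>9\cdot4^mB^2C_1\varepsilon/L$, and it holds in the remaining case. Lemma 9 with $\alpha=2r$ and (10) give the bound.

**Upper bound.** Let $r'=c_1\rho_\infty$ for a small constant $c_1$, and put

$$
\nu=\frac{\varepsilon r'}{16B},\qquad\mathcal N(R)=\{U\in\mathcal{SO}(d):\|U-R\|_F\le r'\}.
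$$

Near zero, the map $\theta\mapsto\arg\varphi(i\theta)$ is odd and has derivative $1$ at $0$. Inverting it on the rotation angles of $R^\top U$ writes every $U\in\mathcal N(R)$ as $R\varphi(S)$ with $\|S\|_F\le2r'\le\min\{\tau,r_\psi\}$. One query at $X=R\psi(S)$ gives the estimate $F(X)+\langle\nabla F(X),U-X\rangle$ of $F(U)$. By Lemma 6(a), its error is at most

$$
\tfrac12LB^2(2r')^{2m}\le\nu/2 ,
$$

provided that $c_1$ is small enough.

Start from $R=I$. Compute these estimates on a finite net of $\mathcal N(R)$ with mesh $\nu/(2\sqrt d\,L)$. If some estimate is at most $F(R)-2\nu$, restore to that point and repeat. Each such restoration lowers $F$ by at least $\nu$, so there are at most $\Delta/\nu\le CK_\infty$ of them. Since $F$ is $\sqrt d\,L$-Lipschitz on $\mathcal D$, we reach a base $R_*$ with

$$
F>F(R_*)-3\nu\quad\text{on }\mathcal N(R_*).\tag{13}
$$

From $R_*$, run the loop of Algorithm 1 with the parameters of Section A.2 for $\sigma=0$. Return $U_t$ as soon as $\|H_t\|_F\le5\varepsilon/6$. Its gradient then has norm at most $\varepsilon$.

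Before that time, $\|b_t\|_F\le\|H_t\|_F/5$. Lemma 6(b) gives $\langle g_t,J_SH_t\rangle\ge\frac12\|H_t\|_F^2$. By (4), for every $x\in[0,1]$,

$$
F\bigl(R\varphi(S-x\eta H_t)\bigr)\le F(U_t)-\tfrac\varepsilon4\,x\eta\|H_t\|_F .
$$

Thus, allowing a partial last step, the rotation reached after a total Frobenius update length $\ell$ has loss at most $F(R_*)-\varepsilon\ell/4$. By Lemma 6(c), it lies within distance $B\ell$ of $R_*$. At $\ell=r'/B$ this would contradict (13).

The total length is therefore below $r'/B$. Each step has length at least $5\eta\varepsilon/6$, so the loop stops. It triggers at most $r'/(B\hat\tau)\le C\rho_\infty/\rho$ restorations. Since $\rho_\infty^2\le\rho$ and $\varepsilon\le\Delta$, this is at most $CK_\infty$. ∎

### A.8 Proof of Theorem 5

For the lower bound, take $\alpha=\delta=C_1(\varepsilon/L)^{1/p}$ and $r=C_2\rho_p$. By Lemma 8(b), the spectral norm of $\nabla F$ and the derivatives of orders $2,\dots,p+1$ are at most $C\varepsilon\delta^{-p}\le L$. Since $\rho_p\ge(\varepsilon/L)^{1/p}$, we have $\delta\le r/2$. If $\rho_p=\tau$, the first alternative of (12) holds. Otherwise $r^m=C_2^m(\varepsilon/L)^{1/p}$, and the second holds. Lemma 9 and (10) give the claim.

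For the upper bound, let $\widetilde G$ be the Taylor polynomial of $\nabla F$ of degree $p-1$ at $X=R\psi(S)$, evaluated at $U=R\varphi(S)$. Run Algorithm 1 with $H=\mathrm{skew}(U^\top\widetilde G)$. By Taylor's theorem and Lemma 6(a),

$$
\|H-\mathrm{grad}\,F(U)\|_F\le L\bigl(B\|S\|_F^m\bigr)^p .
$$

This is at most $\varepsilon/6$ when the threshold is $\hat\tau=c\rho_p$. The proof in Section A.2 now applies with $\sigma=0$ and this threshold. ∎

### A.9 Proofs of Proposition 1 and Corollary 4

The gradient $\nabla F(X)=\frac L4X-\varepsilon\Omega$ is $L/4$-Lipschitz and has spectral norm at most $L$ on $\mathcal D$. For orthogonal $U$, we have $F(I)-F(U)=\varepsilon\langle\Omega,U\rangle\le2\varepsilon\le\Delta$. Hence $F\in\mathcal F(L,\Delta)$.

Update (1) keeps $S=s\Omega$, with

$$
s\leftarrow\Bigl(1-\frac{\eta L}4\Bigr)s+\frac{\eta L}4\cdot\frac{4\varepsilon}L .
$$

Thus $0\le s\le4\varepsilon/L<\tau$ throughout, and no restoration is triggered. The returned matrix $U$ rotates the first coordinate plane by $\arctan s$. Since $s\le1/2$,

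$$
\|\mathrm{grad}\,F(U)\|_F=\varepsilon\,\|\mathrm{skew}(U^\top\Omega)\|_F=\frac{\sqrt2\,\varepsilon}{\sqrt{1+s^2}}>\varepsilon .
$$

This proves Proposition 1.

For Corollary 4, Proposition 1 shows that an $\varepsilon$-accurate RTOFT has tolerance at most $4\varepsilon/L$. It is then a method for the tangent chart with $\tau=4\varepsilon/L$. Theorem 3 gives at least $c\Delta L/\varepsilon^2$ restorations. ∎
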